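# A SPARSITY-ADAPTIVE ORACLE BOUND FOR ACCELERATED COORDINATE DESCENT WITH NON-UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $O(1/k^2)$ bounds for accelerated coordinate descent charge for every coordinate of $x^0-x^*$. We show that about $k/n$ coordinates can be left out, although the method does not know which ones. Let $H$ be convex on $\mathbb R^n$ with coordinate Lipschitz constants $L_i$ and a minimizer $x^*$, and let $p_i>0$ be sampling probabilities. For $k\ge\tilde\Omega(n)$, our method uses $O(k)$ partial derivatives and exact function values and has expected error
$$\tilde O\Big(\frac n{k^2}\min_{|J|\le s}\sum_{i\notin J}\frac{L_i}{p_i}(x_i^0-x_i^*)^2\Big)+\varepsilon,\qquad s=\min\{n,\tilde\Theta(k/n)\}.$$
It needs an upper bound on the initial distance. This bound and $\varepsilon$ enter the hidden factors only through logarithms. In particular, if $x^0-x^*$ has $s$ nonzero entries, then $\tilde O(ns)$ oracle calls suffice, without strong convexity. A safeguard step retains the known sublinear and linear rates. The results concern oracle complexity only: the arithmetic between calls is exponential in $n$.

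**Key words:** *coordinate descent, non-uniform sampling, oracle complexity, sparse solutions, cutting planes*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

Coordinate descent methods work with one scalar piece of first-order information at a time. Their error bounds are products of a smoothness factor and a distance factor. Non-uniform sampling and backtracking aim at the first factor. This paper is about the second.

We study the problem
$$\min_{x\in\mathbb R^n}H(x),\qquad n\ge2,\tag{1.1}$$
under the hypotheses used by You and Ma [20].

**Assumption 1.1.** (a) $H$ is differentiable, and known constants $L_i>0$ satisfy $|\nabla_iH(x+te_i)-\nabla_iH(x)|\le L_i|t|$ for all $x,t,i$.

(b) $H$ is $\sigma$-strongly convex for a known $\sigma\ge0$, where $\sigma=0$ means convex.

(c) $H$ has a minimizer $x^*$. We write $H^*=H(x^*)$.

An *oracle call* returns one exact value $H(x)$ or one partial derivative $\nabla_iH(x)$. The methods of [20] also use both kinds of call.

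Nesterov [14] accelerated randomized coordinate descent with uniform sampling, and Lee and Sidford [11] sampled in proportion to $L_i$. The accelerated coordinate descent method (ACDM) of [1, 16] uses the probabilities $\sqrt{L_i}/S_{1/2}$, where $S_{1/2}=\sum_i\sqrt{L_i}$. After $k$ iterations,
$$\mathbb E[H(x^k)-H^*]\le\begin{cases}2S_{1/2}^2\|x^0-x^*\|^2/k^2,&\sigma=0,\\ S_{1/2}^2(1-\sqrt\sigma/S_{1/2})^k\|x^0-x^*\|^2,&\sigma>0.\end{cases}\tag{1.2}$$
Theorem 3.1 of [20] states these bounds for a backtracking variant. We use them only for ACDM itself, which is that variant with backtracking switched off.

Dorn et al. [5] recently proved a lower bound showing that, for equal $L_i$ and moderate accuracy, the first bound in (1.2) has the optimal worst-case order. A substantial improvement in that regime must therefore depend on more than $\|x^0-x^*\|$. Several such refinements and alternatives are known. Below, $L$ is the Lipschitz constant of $\nabla H$.

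- Qu and Richtárik [18] allow arbitrary sampling, but their best probabilities depend on the unknown $x^*$.
- Gorbunov, Dvurechensky and Gasnikov [7] reach accuracy $\varepsilon$ with $\tilde O(\sqrt{nL/\varepsilon}\,\|x^0-x^*\|_1)$ function values. This benefits from sparsity, but it is polynomial in $1/\varepsilon$.
- Cutting-plane methods are logarithmic in $1/\varepsilon$, but quadratic in $n$. Obozov and Gasnikov [17] use $O(n+n^2\log(1+K/n))$ values, where $K=\sqrt{L/\varepsilon}\,\|x^0-x^*\|$.
- Compressed-sensing methods such as [3] assume sparse or compressible *gradients*. A sparse minimizer does not imply this.

Fix sampling probabilities $p_i>0$ and define the *trimmed distance* $d_s$ by
$$d_s^2=\min_{|J|\le s}\ \sum_{i\notin J}\frac{L_i}{np_i}(x_i^0-x_i^*)^2,\qquad 0\le s\le n.\tag{1.3}$$
Given $R\ge d_0$, $0<\varepsilon\le R^2$ and $s\ge1$, we obtain expected error $d_s^2/s^2+\varepsilon$ with $O(ns\log^6(2nR^2/\varepsilon))$ oracle calls. For $p_i=\sqrt{L_i}/S_{1/2}$ and $k$ calls, this error is
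$$\tilde O\Big(\frac{S_{1/2}^2}{k^2}\min_{|J|\le s}\sum_{i\notin J}np_i\,(x_i^0-x_i^*)^2\Big)+\varepsilon.\tag{1.4}$$
The weights $np_i$ have average one, and they all equal one when the $L_i$ are equal. So (1.4) is a weighted form of the first bound in (1.2) with its $s$ largest terms deleted. The weights and logarithms can make (1.4) worse than (1.2) on some instances. Our method therefore also runs ACDM and satisfies both bounds. We know of no earlier $\tilde O(ns)$ bound for general smooth convex functions with an $s$-sparse minimizer.

The idea is as follows. An $s$-sparse vector is described, to high accuracy, by $\tilde O(s)$ bits. If each gradient eliminated half of the candidates, then $\tilde O(s)$ gradients would suffice. But the candidates do not form a convex set, and a cut through the mean of $e_1,\dots,e_n$ may remove only one of them. Our main lemma shows that such shallow cuts are also cheap to find. In expectation, polylogarithmically many function values remove a $\tilde\Omega(1/n)$ fraction of the candidates. Coordinate steps make the gradient small, which gives the cuts a margin that absorbs the remaining coordinates.

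Section 2 describes the method and Section 3 analyzes it. Section 4 gives examples and a lower bound. Section 5 discusses an extension and the limitations.

## 2 A Sparsity-Adaptive ACDM

The inputs are $x^0$, the probabilities $p$, a bound $R\ge d_0$, a tolerance $0<\varepsilon\le R^2$ and an integer budget $k\ge1$. Put
$$P=\frac{2nR^2}{\varepsilon},\qquad \ell=\lceil C_0\log P\rceil,\qquad \beta=n\ell,\qquad \eta=\frac1{100\sqrt\beta},$$
$$s=\min\Big\{n,\Big\lfloor\frac{k}{C_4n\ell^6}\Big\rfloor\Big\},\qquad N=C_2ns\ell^2.\tag{2.1}$$
The absolute constants $C_0,\dots,C_3$ are fixed in Section 3, and $C_4=10C_2C_3$.

**Normalization.** Except when running ACDM, we use the variables $\sqrt{L_i/(np_i)}\,(x_i-x_i^0)$ and keep the same notation. Then $x^0=0$, $L_i=np_i$ and $\|x^*\|\le R$. Also, $d_s$ is the norm of $x^*$ after its $s$ largest entries in absolute value are removed.

Write $\|w\|_L^2=\sum_iL_iw_i^2$. Under Assumption 1.1, $\nabla H$ is $(\sum_iL_i)$-Lipschitz [2, Theorem 11.20]. Applying this in the variables $x_i$ and in the variables $\sqrt{L_i}x_i$ gives
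$$H(0)-H^*\le\frac{nR^2}2,\qquad t\mapsto\langle\nabla H(y+tw),w\rangle\ \text{ is } n\|w\|_L^2\text{-Lipschitz}.\tag{2.2}$$

**Probes.** Let $g$ be a known multiple of $\nabla H(y)$, and suppose that $H(y)$ is known. By (2.2), a forward difference with a small enough, computable step gives $\langle g,w\rangle$ with error at most $\eta$. We call this a *probe*. It costs one function value.

**Centers.** Let $\mu$ be a probability distribution on a finite set $V\subset[-M,M]^n$. A *center* of $\mu$ is a minimizer $(q,z)$ of
$$\log\det\Big(I+\sum_{v\in V}q_v(v-z)(v-z)^T\Big)+\beta\sum_{v\in V}(\mu_v-q_v)\tag{2.3}$$
over $0\le q\le\mu$ and $z\in[-M,M]^n$. It exists by compactness. Let $\Sigma$ be the matrix inside the determinant at this minimizer. Define vectors $b_v$ and a norm by
$$b_v=\Sigma^{-1/2}(v-z),\qquad \|f\|_\star=\|\Sigma^{-1/2}f\|+\sum_vq_v|\langle f,b_v\rangle|.$$

All Gaussian matrices below are independent and have independent $N(0,1)$ entries.

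**Algorithm 2.1. Randomized cut**

Input: a center $(q,z)$ and probe access to a vector $g$. Write $f=\Sigma^{1/2}g$.

1. Draw a Gaussian $16\ell\times n$ matrix $G_0$ and probe the entries of $G_0g$. If the vector of answers has norm greater than 1, return $D=\emptyset$.
2. Draw $j\in\{0,\dots,\ell\}$ with $\mathbb P(j\ge i)=2^{-i}$ for $0\le i\le\ell$. Set $m=16\ell\,2^j$.
3. Draw Gaussian $m\times n$ matrices $G_1,G_2$. Probe the entries of $G_1f$ and $G_2f$, obtaining answer vectors $a_1,a_2$.
4. Let $\hat f$ minimize $\|f'\|_\star$ subject to $\|G_1f'-a_1\|_\infty\le\eta$. Break ties by least Euclidean norm.
5. Set $r=a_2-G_2\hat f$ and
$$\hat\tau_v=\langle\hat f,b_v\rangle+\frac1m\langle r,G_2b_v\rangle,\qquad \rho=\frac{6\sqrt{\beta\ell}}m\|r\|+0.04.$$
6. Return $D=\{v:q_v>0,\ \hat\tau_v-\rho>-1\}$.

**Algorithm 2.2. One run at level $\Delta$**

Input: a point $x$ and $\Delta>0$.

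1. Set $\gamma=\sqrt{s\Delta}$. Let $M$ be the least odd integer with $M\ge R/\gamma$, and let $O$ be the set of odd integers in $[-M,M]$. Set $V=O^n$ and $\pi=\pi_0^{\otimes n}$, where
$$\pi_0=\Big(1-\frac1{2n}\Big)\mathrm{Unif}\{-1,1\}+\frac1{2n}\mathrm{Unif}(O).$$
2. Repeat steps 3–6 $N$ times, stopping if $V$ becomes empty.
3. Compute a center $(q,z)$ of $\pi(\cdot\mid V)$.
4. Set $K=\max\{1,\lceil2n\|\gamma z-x\|_L^2/\Delta\rceil\}$. Let $y$ minimize $H$ over the points $x+\frac tK(\gamma z-x)$, $t=0,\dots,K$.
5. Draw $i$ with probability $p_i$ and set $x\leftarrow y-\nabla_iH(y)e_i/L_i$.
6. Run Algorithm 2.1 with $g=4\gamma\nabla H(y)/\Delta$, and set $V\leftarrow V\setminus D$.
7. Return $x$.

If a run is about to exceed $10C_3\ell^2N$ oracle calls, it is *aborted* and returns its current $x$.

**Algorithm 2.3. Sparsity-adaptive ACDM**

1. Set $x=x^0$. If $s=0$, go to step 3.
2. For $t=1,\dots,\lceil\log_2P\rceil$, update $x$ by $\ell$ successive runs of Algorithm 2.2 at level $\Delta_t=nR^22^{-t}$.
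3. In the original variables, run $k$ iterations of ACDM from $x^0$.
4. Return whichever of $x$ and the ACDM iterate has the smaller value. Call this point $\hat x$.

**Remark 2.4.** Steps 4 and 5 of Algorithm 2.2 are the usual coupling step and coordinate step. The point $\gamma z$ replaces the auxiliary sequence of ACDM. The value $H(x)$ never increases. The values in step 4 form a convex sequence, so bisection on successive differences finds $y$ with $O(1+\log K)$ calls.

## 3 Convergence Analysis

**Theorem 3.1.** *Suppose that Assumption 1.1 holds. Let $p$ be a positive probability vector, let $R\ge d_0$, $0<\varepsilon\le R^2$ and $k\ge1$, and let $s$ be given by (2.1). Then Algorithm 2.3 makes at most $2k+2$ oracle calls, and the following hold.*

*(i) If $k\ge C_4n\ell^6$, then in the original variables*
$$\mathbb E[H(\hat x)-H^*]\le\frac{d_s^2}{s^2}+\varepsilon\le\frac{4C_4^2\,\ell^{12}\,n}{k^2}\min_{|J|\le s}\sum_{i\notin J}\frac{L_i}{p_i}(x_i^0-x_i^*)^2+\varepsilon.\tag{3.1}$$

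*(ii) The bounds (1.2) hold with $\hat x$ in place of $x^k$.*

The proof uses three lemmas, in which we assume $s\ge1$. Every level satisfies $\varepsilon/4\le\Delta\le nR^2$, so $M\le P^2$. Also $s\le n\le P$. The constants $C_1,C_2,C_3$ below do not depend on $C_0\ge1$. We may therefore choose $C_0$ last, so large that
$$2\log(1+M^2)\le\ell,\qquad \log(2n(M+1))\le\ell,\qquad \max\{60C_1\beta,\ 220N,\ \ell P\}\le2^\ell.\tag{3.2}$$
In particular, there are at most $\ell$ levels.

We need two standard facts about a Gaussian $m\times n$ matrix $G$. First, let $u$ be fixed and $m\ge16\ell$. The chi-square bounds of [10, Lemma 1] give, with probability at least $1-2e^{-\ell}$,
$$\Big|\frac{\|Gu\|^2}m-\|u\|^2\Big|\le3\sqrt{\frac\ell m}\,\|u\|^2,\quad\text{and hence}\quad \frac{\|u\|}2\le\frac{\|Gu\|}{\sqrt m}\le2\|u\|.\tag{3.3}$$
Second, let $B\subset\mathbb R^n$ be bounded and $\xi\sim N(0,I)$. The matrix deviation inequality [19, Theorem 9.1.1] states that, for an absolute constant $C$,
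$$\mathbb E\sup_{u\in B}\big|\|Gu\|-\sqrt m\|u\|\big|\le C\,\mathbb E\sup_{u\in B}|\langle\xi,u\rangle|.\tag{3.4}$$
We set $C_1=\max\{1,16C\}$ and $c=1/(120C_1)$.

**Lemma 3.2.** *Every center computed in Algorithm 2.2 has the following properties.*

*(a) $\frac12\le\sum_vq_v\le1$ and $\sum_vq_vb_v=0$. Moreover $\|b_v\|^2\le\beta$ whenever $q_v>0$.*

*(b) $|\langle u,b_v\rangle|\le\beta\|u\|_\star$ for all $u$, whenever $q_v>0$.*

*(c) With probability at least $3/4$, a Gaussian $m\times n$ matrix $G$ satisfies*
$$\sqrt m\|u\|\le\|Gu\|+C_1\sqrt{\beta\ell}\,\|u\|_\star\quad\text{for all }u.\tag{3.5}$$

*Proof.* (a) At $(q,z)=(\mu,0)$, the matrix in (2.3) has trace at most $n(1+M^2)$. So the minimum of (2.3) is at most $n\log(1+M^2)\le\beta/2$. The log-determinant is nonnegative, which gives $\sum_vq_v\ge1/2$.

Let $\bar z$ be the $q$-weighted mean of $V$. Replacing $z$ by $\bar z$ subtracts $(\sum_vq_v)(z-\bar z)(z-\bar z)^T$ from $\Sigma$. Minimality therefore forces $z=\bar z$.

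The derivative of (2.3) with respect to $q_v$ is $\|b_v\|^2-\beta$. At a minimizer it is nonpositive whenever $q_v>0$.

(b) Since $I=\Sigma^{-1}+\sum_vq_vb_vb_v^T$, for all $\xi,u$ we have
$$\langle\xi,u\rangle=\langle\Sigma^{-1/2}\xi,\Sigma^{-1/2}u\rangle+\sum_vq_v\langle\xi,b_v\rangle\langle u,b_v\rangle.\tag{3.6}$$
Take the supremum over unit vectors $\xi$ and use $\Sigma\succeq I$ and (a). This gives $\|u\|\le\sqrt\beta\|u\|_\star$, and (b) follows from $\|b_v\|\le\sqrt\beta$.

(c) Put $t=\sqrt{2\beta\ell}$. For $\|u\|_\star\le1$, (3.6) and (b) give
$$|\langle\xi,u\rangle|\le\|\xi\|+t+\beta\sum_vq_v\big(|\langle\xi,b_v\rangle|-t\big)_+.$$
A standard normal variable $Z$ satisfies $\mathbb E(|Z|-a)_+\le e^{-a^2/2}$ for $a\ge0$. So for $\xi\sim N(0,I)$, the right side has expectation at most
$$\sqrt n+\sqrt{2\beta\ell}+\beta^{3/2}e^{-\ell}\le4\sqrt{\beta\ell}.$$
Apply (3.4) to the unit ball of $\|\cdot\|_\star$, and then use Markov's inequality and homogeneity. □

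The next lemma is the main step. It assumes nothing about the shape of the candidate set.

**Lemma 3.3.** *Fix the input of Algorithm 2.1 and put $\tau_v=\langle g,v-z\rangle$.*

*(a) If $\|g\|^2>1/(2\ell)$, then $\mathbb P(D\neq\emptyset)\le2e^{-\ell}$.*

*(b) For each $v$ with $\tau_v\le-1$, we have $\mathbb P(v\in D)\le8e^{-\ell}$.*

*(c) If $\|g\|^2\le1/(100\ell)$, then $\mathbb E\sum_{v\in D}q_v\ge c/\beta$.*

*Proof.* The probe errors in step 1 form a vector of norm at most $4\sqrt\ell\,\eta\le0.04$. By (3.3), with probability at least $1-2e^{-\ell}$,
$$2\sqrt\ell\,\|g\|\le\|G_0g\|\le8\sqrt\ell\,\|g\|.$$
This proves (a). It also shows that, under the hypothesis of (c), the algorithm passes step 1 with probability at least $1-2e^{-\ell}$.

Fix $v$ with $q_v>0$, since other points never belong to $D$. Condition on $j$ and $G_1$. Then $h=f-\hat f$ is fixed, and $r=G_2h+e$ with $\|e\|_\infty\le\eta$. Since $\tau_v=\langle f,b_v\rangle$,
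$$\hat\tau_v-\tau_v=\Big(\frac1m\langle G_2h,G_2b_v\rangle-\langle h,b_v\rangle\Big)+\frac1m\langle e,G_2b_v\rangle.$$
Apply (3.3) to $h$, to $b_v$ and, if both are nonzero, to $h/\|h\|\pm b_v/\|b_v\|$. All these estimates hold on an event $\mathcal G_v$ of probability at least $1-8e^{-\ell}$. On $\mathcal G_v$, polarization and Cauchy–Schwarz give
$$|\hat\tau_v-\tau_v|\le3\sqrt{\frac{\beta\ell}m}\,\|h\|+2\eta\sqrt\beta,\qquad \frac{\|h\|}2-\eta\le\frac{\|r\|}{\sqrt m}\le2\|h\|+\eta.$$
Using $\eta\sqrt\beta=0.01$ and $\sqrt{\ell/m}\le1/4$, we obtain
$$|\hat\tau_v-\tau_v|\le\rho\le12\sqrt{\frac{\beta\ell}m}\,\|h\|+0.055\quad\text{on }\mathcal G_v.\tag{3.7}$$
The first inequality proves (b).

For (c), note that $f$ is feasible in step 4. Hence $\|h\|_\star\le2\|f\|_\star$ and $\|G_1h\|\le2\eta\sqrt m$. If $G_1$ satisfies (3.5), then
$$\|h\|\le2\eta+2C_1\sqrt{\beta\ell/m}\,\|f\|_\star.$$
Substituting this in (3.7), with $m=16\ell\,2^j$, gives
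$$2\rho\le3C_1\beta\,2^{-j}\|f\|_\star+\tfrac14.\tag{3.8}$$

Put $Y_v=(\tau_v+\frac34)_+$ and $Y=\sum_vq_vY_v$. Since $\sum_vq_v\tau_v=0$ and $\sum_vq_v\ge1/2$, we have
$$Y\ge\tfrac38,\qquad Y\ge\sum_vq_v(\tau_v)_+=\tfrac12\sum_vq_v|\tau_v|.$$
It follows that $\|f\|_\star=\|g\|+\sum_vq_v|\tau_v|\le5Y$. Set $A=15C_1\beta Y$. By Lemma 3.2(b), $Y_v\le5\beta Y+\frac34\le A$.

Condition on a value of $j$ with $Y_v>A2^{-j}$. With probability at least $1-\frac14-10e^{-\ell}\ge\frac12$, step 1 is passed, $G_1$ satisfies (3.5), and $\mathcal G_v$ holds. In that case (3.7) and (3.8) give $\hat\tau_v-\rho\ge\tau_v-2\rho>-1$, so $v\in D$.

Now suppose that $Y_v\ge Y/2$. Let $i$ be the least integer with $Y_v>A2^{-i}$. Then $i\ge1$ and
$$2^{-i}\ge\frac{Y_v}{2A}\ge\frac1{60C_1\beta}.$$
Thus $i\le\ell$ by (3.2), and $\mathbb P(v\in D)\ge\frac12\mathbb P(j\ge i)\ge Y_v/(4A)$. The points with $Y_v<Y/2$ contribute at most $Y/2$ to the sum defining $Y$. Therefore
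$$\mathbb E\sum_{v\in D}q_v\ge\frac{Y}{8A}=\frac c\beta.\qquad\square$$

Fix an integer $C_2\ge\max\{128000,\,30/c\}$.

**Lemma 3.4.** *Consider a run of Algorithm 2.2 within Algorithm 2.3, and condition on all earlier runs. Suppose that its input satisfies $H(x)-H^*\le2\Delta$ and that $\Delta\ge d_s^2/(2s^2)$. Then its output satisfies $H(x)-H^*\le\Delta$ with probability at least $1/2$.*

*Proof.* We analyze the run without the abort rule. Let $V'$ be its final candidate set, and let $\mathcal B$ be the event that its final gap exceeds $\Delta$.

*Step 1: cost.* By monotonicity and (2.2), each coordinate step has $\|\cdot\|_L$-length
$$|\nabla_iH(y)|/\sqrt{L_i}\le\sqrt{2(H(y)-H^*)}\le\sqrt nR.$$
Since $\gamma\le nR$, we also have $\|\gamma z\|_L\le\sqrt n(R+2\gamma)\le3n^{3/2}R$. There are at most $\ell^2N$ iterations over all runs, so throughout
$$\|x\|_L\le(3n^{3/2}+\ell^2N\sqrt n)R.$$
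Hence $\log K=O(\ell)$ in step 4 of Algorithm 2.2. Algorithm 2.1 uses at most $16\ell+2m$ probes, and $\mathbb Em=16\ell(1+\ell/2)$. So one iteration uses at most $C_3\ell^2$ calls in expectation, for an absolute constant $C_3$. By Markov's inequality, the abort rule intervenes with probability at most $1/10$.

*Step 2: the candidate set shrinks.* Call an iteration *steep* if $\|g\|^2>1/(100\ell)$, and *flat* otherwise. Its type is determined before its random choices are made.

Since $L_i=np_i$, the conditional expected decrease of $H$ in a steep iteration is at least
$$\sum_ip_i\frac{(\nabla_iH(y))^2}{2L_i}=\frac{\|\nabla H(y)\|^2}{2n}>\frac{\Delta}{3200\,ns\ell}.$$
The total decrease is at most $2\Delta$, so the expected number of steep iterations is at most $6400\,ns\ell$. With probability at least $9/10$, there are at most $N/2$ of them.

Let $F$ count the flat iterations so far. By Lemma 3.3(c) and $q\le\pi(\cdot\mid V)$, the process $\pi(V)(1-c/\beta)^{-F}$ is a nonnegative supermartingale starting at 1. With probability at least $9/10$, its final value is at most 10.

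If $V'$ is nonempty, all $N$ iterations were performed. Thus, with probability at least $8/10$,
$$\pi(V')\le10\,e^{-cN/(2\beta)}\le10\,e^{-15s\ell}.\tag{3.9}$$

*Step 3: a rounded minimizer survives.* Put $\zeta=x^*/\gamma\in[-M,M]^n$. For the analysis only, round each $\zeta_i$ at random to one of two consecutive elements of $O$ that enclose it, so that its mean is preserved. Do this independently for each $i$, and independently of the run. Call the resulting vector $u$ and its law $\nu$.

Consider an iteration with $H(y)-H^*>\Delta$. We claim that
$$\langle\nabla H(y),\gamma z-y\rangle\ge-\Delta/2.$$
This is clear if $y=\gamma z$. Otherwise, the next grid point after $y$ has value at least $H(y)$. So the derivative of $t\mapsto H(x+t(\gamma z-x))$ is nonnegative somewhere between these two points. By (2.2) and the choice of $K$, this derivative is at least $-\Delta/2$ at $y$. The claim follows because $\gamma z-y$ is $\gamma z-x$ times a number in $[0,1]$.

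Convexity gives $\langle\nabla H(y),x^*-y\rangle<-\Delta$. Together with the claim, this yields
$$\langle g,\zeta-z\rangle\le-2.$$
If $\|g\|^2\le1/(2\ell)$, Hoeffding's inequality gives
$$\mathbb P\big(\langle g,u-z\rangle>-1\big)\le\mathbb P\big(\langle g,u-\zeta\rangle>1\big)\le e^{-1/(2\|g\|^2)}\le e^{-\ell}.$$
Here we condition only on the history of the run, which is independent of $u$. By Lemma 3.3(a) and (b), such an iteration deletes $u$ with probability at most $11e^{-\ell}$, whatever the size of $g$.

On $\mathcal B$, every iteration has $H(y)-H^*>\Delta$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,(1-\nu(V'))\big]\le11Ne^{-\ell}\le\tfrac1{20}.$$
By Markov's inequality,
$$\mathbb P\big(\mathcal B\text{ and }\nu(V')<\tfrac12\big)\le\tfrac1{10}.\tag{3.10}$$

*Step 4: the survivors have large prior mass.* Let $\nu_i$ be the law of $u_i$. For every $i$, its relative entropy satisfies
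$$\mathrm{KL}(\nu_i\|\pi_0)\le\log(2n(M+1))\le\ell.$$
If $|\zeta_i|\le1$, then $\nu_i(\pm1)=(1\pm\zeta_i)/2$, and
$$\mathrm{KL}(\nu_i\|\pi_0)\le\zeta_i^2-\log\Big(1-\frac1{2n}\Big)\le\zeta_i^2+\frac1n.$$
Summing over $i$ and using $\gamma^2=s\Delta\ge d_s^2/(2s)$, we get
$$\mathrm{KL}(\nu\|\pi)\le1+\ell\sum_i\min\{1,\zeta_i^2\}\le1+\ell\Big(s+\frac{d_s^2}{\gamma^2}\Big)\le4s\ell.\tag{3.11}$$

Suppose that $\nu(V')\ge1/2$. The data-processing inequality gives
$$\mathrm{KL}(\nu\|\pi)\ge\nu(V')\log\frac1{\pi(V')}-\log2.$$
Hence $\pi(V')\ge e^{-10s\ell}$, which contradicts (3.9).

So $\mathcal B$ can occur only if (3.9) fails or the event in (3.10) occurs. This gives $\mathbb P(\mathcal B)\le3/10$. Adding the probability of an abort proves the lemma. □

*Proof of Theorem 3.1.* There are at most $\ell^2$ runs, each with at most $10C_3\ell^2N$ calls. Together they use at most $C_4ns\ell^6\le k$ calls. ACDM uses $k$ calls and the final comparison uses two. Part (ii) follows from that comparison.

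For (i), let $t^*$ be the largest $t\in\{0,\dots,\lceil\log_2P\rceil\}$ with $\Delta_t\ge d_s^2/(2s^2)$, where $\Delta_0=nR^2$. The index $0$ qualifies, and
$$\Delta_{t^*}\le\max\{\varepsilon/2,\ d_s^2/s^2\}.$$
The initial gap is at most $\Delta_0$. Suppose that a level $t\le t^*$ starts with gap at most $\Delta_{t-1}=2\Delta_t$. By Lemma 3.4 and monotonicity, it ends with gap at most $\Delta_t$, except with probability at most $2^{-\ell}$.

Thus the final gap is at most $\Delta_{t^*}$, except with probability at most $\ell2^{-\ell}\le1/P$. On the exceptional event the gap is at most $nR^2$, which adds at most $\varepsilon/2$ to the expectation. This proves the first inequality in (3.1).

If $s<n$, the second inequality follows from $s\ge k/(2C_4n\ell^6)$. If $s=n$, it holds because $d_n=0$. □

Several ingredients come from earlier work:

- Coupling by a line search goes back to Nemirovski; see [15]. A dichotomy between descent and a cut with a margin is used for full gradients in [17].
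- Eliminating candidates is the halving method of online learning [12]. Steps 3 and 4 follow the PAC-Bayesian treatment of margins [9].
- Lemma 3.2(a) is a variational form of the outlier removal of Dunagan and Vempala [6].
- Covariance-adapted random estimates are standard for linear bandits [4]. Norm minimization followed by a Gaussian correction comes from randomized approximation theory [8, 13].

Our contribution is the matching of the cost of a cut to the mass it removes (Lemma 3.3), and the trimmed rate that results.

## 4 Examples and a Lower Bound

The comparisons in this section are between proved bounds. We report no numerical experiments.

### 4.1 Sparse solutions

Suppose that $x^0-x^*$ has at most $s_0$ nonzero entries, where $1\le s_0\le n$. Then $d_s=0$ for $s\ge s_0$. For arbitrary $L_i$, Theorem 3.1 gives expected error at most $\varepsilon$ as soon as
$$k\ge C_4ns_0\ell^6=O\big(ns_0\log^6(2nR^2/\varepsilon)\big).$$
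The method is told neither $s_0$ nor the support. No restricted strong convexity or incoherence condition is needed.

### 4.2 Compressible solutions

Let $L_i=1$ and $p_i=1/n$. Suppose that the numbers $|x_i^0-x_i^*|$ are $1,2^{-a},\dots,n^{-a}$ in an unknown order, for a fixed $a>1/2$. Then $d_s^2\le s^{1-2a}/(2a-1)$. So (3.1) gives the error $\tilde O((n/k)^{2a+1})+\varepsilon$, whereas the first bound in (1.2) has order $(n/k)^2$.

The table compares the numbers of calls given by each bound, ignoring logarithms. It takes $\sigma=0$, $\varepsilon=n^{-3}$, $L=L_i=1$ and $\|x^0-x^*\|$ of order one.

| Method | $s_0$-sparse | Compressible, $a=2$ |
|---|---|---|
| ACDM [1, 16, 20] | $n^{5/2}$ | $n^{5/2}$ |
| $\ell_1$ method [7] | at least $n^2$ | $n^2$ |
| Cutting planes [17] | $n^2$ | $n^2$ |
| Theorem 3.1 | $ns_0$ | $n^{8/5}$ |

At low accuracy, the bound of [7] can be smaller than ours.

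### 4.3 The number of calls needed for the trimmed guarantee

Dorn et al. [5, Theorem 2.1] prove the following. Consider convex quadratics on $\mathbb R^n$ with 1-Lipschitz gradient and a minimizer of norm at most $R$. Let $0<\delta\le R^2/32$. A randomized method with a fixed budget that reaches error $\delta$ with probability at least $2/3$ on all of them needs at least $\frac n{4096}\min\{n,R/\sqrt\delta\}$ exact values.

**Proposition 4.1.** *Let the $L_i$ be arbitrary, $p_i=1/n$, $\sigma=0$, $14\le s\le n$ and $\varepsilon=R^2/s^2$. Any method with a fixed budget that guarantees expected error $d_s^2/s^2+\varepsilon$ whenever Assumption 1.1 holds and $d_0\le R$ needs $\Omega(ns)$ oracle calls.*

*Proof.* After normalization we have $L_i=1$, so the class contains the quadratics above. By Markov's inequality, the method reaches error $\delta=6R^2/s^2\le R^2/32$ with probability at least $2/3$. A partial derivative of a quadratic is computed exactly from two values. The cited bound now gives the claim. □

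For these parameters, Theorem 3.1 uses $O(ns\log^6n)$ calls. Its cost is therefore optimal for its guarantee, up to logarithms.

## 5 Discussions

Under Assumption 1.1, with exact function values and a crude distance bound, about $k/n$ coordinates of the initial error can be removed from a weighted accelerated bound, at a polylogarithmic cost.

Sparsity enters the proof only through (3.11), so other structures can be treated in the same way. Let $\mathcal A$ be a known set of at most $e^{s\ell}$ points, each of norm at most $R$ in the normalized variables. Choose $M\ge2R/\gamma$ and replace $\pi$ by the average of its translates by $a/\gamma$, $a\in\mathcal A$. The support now lies in $[-2M,2M]^n$, and (3.11) increases by at most $s\ell$. After enlarging the constants, the proof gives (3.1) with the trimmed distance measured from the best point of $\mathcal A$.

The result has three limitations.

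1. It bounds oracle calls only. The method stores exponentially many candidates and takes very fine finite differences. We have not optimized the constants or the logarithms.
2. For very unequal $L_i$, the bound (3.1) does not imply (1.2), which we retain only through the safeguard. We do not know whether the weights $np_i$ can be removed from (1.4).
3. Proposition 4.1 concerns the whole guarantee (3.1). It does not show that $ns$ calls are necessary on exactly $s$-sparse instances.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan, Even faster accelerated coordinate descent using non-uniform sampling, in: *Proc. Int. Conf. Mach. Learn.*, 2016.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] H. Cai, D. McKenzie, W. Yin and Z. Zhang, Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling, *SIAM J. Optim.* 32 (2022).

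[4] V. Dani, T. Hayes and S. Kakade, The price of bandit information for online optimization, in: *Adv. Neural Inf. Process. Syst.*, 2007.

[5] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345, 2026.

[6] J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.* 68 (2004).

[7] E. Gorbunov, P. Dvurechensky and A. Gasnikov, An accelerated method for derivative-free smooth stochastic convex optimization, *SIAM J. Optim.* 32 (2022).

[8] S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, *J. Complexity* 8 (1992).

[9] J. Langford and J. Shawe-Taylor, PAC-Bayes & margins, in: *Adv. Neural Inf. Process. Syst.*, 2002.

[10] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).

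[11] Y.T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, in: *Proc. IEEE Symp. Found. Comput. Sci.*, 2013.

[12] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Mach. Learn.* 2 (1988).

[13] P. Mathé, Random approximation of Sobolev embeddings, *J. Complexity* 7 (1991).

[14] Y. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* 22 (2012).

[15] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021).

[16] Y. Nesterov and S.U. Stich, Efficiency of the accelerated coordinate descent method on structured optimization problems, *SIAM J. Optim.* 27 (2017).

[17] M. Obozov and A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.

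[18] Z. Qu and P. Richtárik, Coordinate descent with arbitrary sampling I: algorithms and complexity, *Optim. Methods Softw.* 31 (2016).

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] Y. You and J. Ma, An adaptive accelerated coordinate descent method with non-uniform sampling, *Pac. J. Optim.* 21 (2025), 327–338.
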